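# Sign Frequencies of the Weighted Lasso Bootstrap as p-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the fraction of Weighted Lasso Bootstrap draws that fail to make a coefficient positive is a p-value, at levels below 1/2. Suppose that the design is fixed, with Gram matrix bounded below, bounded diagonal and leverages $O(p/n)$, and that the errors are iid with four moments. Suppose also that $p^2\log^3 n=o(n)$ and $pq\lambda_n^2\log^3 n=o(n^2)$, where $q$ is the sparsity and $\lambda_n$ the penalty. Under a hereditary form of the irrepresentable condition the answer is asymptotically yes, uniformly in the coefficients and in the units of the irrelevant predictors, and we compute the worst-case level exactly. This uniform validity is lost if the condition fails by a fixed margin and $\lambda_n$ is at least of order $\sqrt n$. For Gaussian errors the restriction on dimension can be relaxed to $p\log^5 n=o(n)$. For skewed errors validity can fail once $p/\sqrt n\to\infty$.

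## 1 Introduction

We observe
$$Y_i=x_i'\beta_0+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the $n\times p$ matrix $X$ with rows $x_i'$ is non-random and $p$ may grow with $n$. The errors are iid from a fixed law with mean 0, variance $\sigma^2>0$ and finite fourth moment. Write $C=C_n=X'X/n$, and let $\gamma_{\min}$ denote the smallest eigenvalue. Our standing assumption is that, for a constant $K$,
$$\gamma_{\min}(C)\ge 1/K,\qquad \max_k C_{kk}\le K. \tag{2}$$

The Weighted Lasso Bootstrap (WLB) of Ng and Newton (2018) draws iid standard exponential weights $W_1,\dots,W_n$, independently of the data. For a non-random $\lambda_n>0$ it returns
$$\widehat\beta^w_n=\arg\min_\beta\ \sum_{i=1}^n W_i(Y_i-x_i'\beta)^2+\lambda_n\sum_{k=1}^p\omega_k|\beta_k|, \tag{3}$$
with every $\omega_k=1$. We carry the factors $\omega_k$ because changing $\omega_k$ is the same as changing the unit in which predictor $k$ is measured.

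Ng and Newton (2018, 2022) show that the draws are asymptotically normal when $\lambda_n=o(\sqrt n)$. For suitable larger penalties, the draws concentrate on the true signs under the strong irrepresentable condition of Zhao and Yu (2006). In between, their conditional law stays random in the limit. This is the familiar failure of the bootstrap for the Lasso (Knight and Fu, 2000; Chatterjee and Lahiri, 2010), which Camponovo (2015) and Das and Lahiri (2019) repair by changing the resampling scheme.

We leave the scheme unchanged and ask what its output means. *If 95% of the draws make a coefficient positive, is that coefficient significantly positive at the 5% level?*

Efron and Tibshirani (1998) studied questions of this type for general regions, where bootstrap probabilities need not be p-values. For the Lasso, Bach (2009) bounds moments of pairs-bootstrap selection frequencies, with unspecified constants and with $n$ at least of order $p^6$. The bounds of Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) for subsampling are expressed through the selection probabilities of the base procedure. The closest result we know is due to Pal and Ghosal (2024), whose projection posterior has the same limit as the WLB for fixed $p$. They evaluate the coverage of its intervals when the predictor of interest is asymptotically uncorrelated with all the others.

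We treat correlated designs and growing $p$, with no lower bound on the nonzero coefficients. Under the growth conditions of Section 2, the answer is governed by whether the irrepresentable inequality survives the addition and removal of predictors. The strong irrepresentable condition itself is not enough.

## 2 Calibration of the WLB

This section gives the worst-case level of the sign frequency, an extension to nearly linear dimension, and two counterexamples.

**Notations:** Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. Put
$$H_n=\max_i x_i'(X'X)^{-1}x_i,\qquad \ell=\frac{\lambda_n}{2\sigma\sqrt n}.$$

Fix an index $j$, let $J=\{1,\dots,p\}\setminus\{j\}$, and fix $S\subseteq J$ with $|S|=q$. Both $j$ and $S$ may depend on $n$. Let $\mathcal M$ be the set of pairs $(\beta_0,\omega)$ such that

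- $\beta_{0,k}=0$ for $k\notin S\cup\{j\}$;
- $\omega_k=1$ if $k=j$ or $\beta_{0,k}\ne0$, while the other $\omega_k$ are arbitrary positive numbers.

Thus $\mathcal M$ contains the ordinary WLB, with the other irrelevant predictors measured in any units. Define
$$\Pi_n=P\big(\widehat\beta^w_{n,j}>\max(\beta_{0,j},0)\,\big|\,\text{data}\big),\qquad L_n(\alpha)=\sup_{\mathcal M}P(\Pi_n\ge1-\alpha).$$
When $\beta_{0,j}\le0$, $\Pi_n$ is the frequency of positive draws. So $L_n(\alpha)\le\alpha$ implies that one minus this frequency is a valid p-value, at level $\alpha$, for the hypothesis $\beta_{0,j}\le 0$.

For $A\subseteq J$, regress predictor $j$ on the predictors in $A$:
$$b^A=C_{AA}^{-1}C_{Aj},\qquad \tau_A^2=C_{jj}-C_{jA}b^A,\qquad \kappa_A=\sum_{k\in A\cap S}|b^A_k|.$$
By (2), $1/K\le\tau_A^2\le K$. Set
$$\kappa_n=\max_{A\subseteq J}\kappa_A,\qquad \delta_n=\ell\min_{A\subseteq J}\frac{1-\kappa_A}{\tau_A}.$$
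The inequality $\kappa_S\le1$ is the weak irrepresentable condition for predictor $j$, imposed for all signs. We call $\kappa_n\le1$ the **hereditary irrepresentable condition**.

In all proofs we take $\sigma=1$, by dividing $Y$, $\beta_0$ and $\lambda_n$ by $\sigma$. Let $Z=X/\sqrt n$, with columns $Z_k$, and let $h=\sqrt n\beta_0$. For $w\in(0,\infty)^n$, $D_w=\operatorname{diag}(w)$ and $y\in\mathbb R^n$, let $\hat u\in\mathbb R^J$ minimize
$$\tfrac12(y-Z_Ju)'D_w(y-Z_Ju)+\ell\sum_{k\in J}\omega_k|h_k+u_k|. \tag{4}$$
The fit without predictor $j$, and the score of that predictor, are
$$m^w(y)=Z_J\hat u,\qquad \chi^w(y)=Z_j'D_w\big(y-m^w(y)\big).$$
The weighted regression quantities are
$$b^{A,w}=(Z_A'D_wZ_A)^{-1}Z_A'D_wZ_j,\qquad v^{A,w}=Z_j-Z_Ab^{A,w},\qquad \kappa_A^w=\sum_{k\in A\cap S}|b_k^{A,w}|.$$
We drop the superscript $w$ when all weights equal 1.

We repeatedly use an elementary *stability bound*. If $F$ is $c$-strongly convex, $G$ is convex and $G-F$ is $L$-Lipschitz, then their minimizers $u,v$ satisfy $\|u-v\|\le2L/c$. Indeed, $\frac c2\|u-v\|^2\le F(v)-F(u)\le L\|u-v\|$.

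The design condition enters through the following deterministic inequality.

**Lemma 2.1. *(Reflection Inequality)*** *For all $(\beta_0,\omega)\in\mathcal M$, all positive $w$ and all $y,\tilde y\in\mathbb R^n$,*
$$\chi^w(y)+\chi^w(-\tilde y)\le\max_{A\subseteq J}\Big\{2\ell\kappa^w_A+(v^{A,w})'D_w(y-\tilde y)\Big\}.$$

*Proof.* For $t\in[0,1]$ let $y_t=(1-t)y+t\tilde y$, and let $u(t)$ minimize
$$\tfrac12(y_t-Z_Ju)'D_w(y_t-Z_Ju)+\ell\sum_{k\in J}\omega_k\big[(1-t)|u_k+h_k|+t|u_k-h_k|\big].$$
Put $\psi(t)=Z_j'D_w(y_t-Z_Ju(t))$. Then $\psi(0)=\chi^w(y)$, and the substitution $u\mapsto-u$ gives $\psi(1)=-\chi^w(-\tilde y)$. By the stability bound, $u(t)$ is Lipschitz in $t$.

Let $A=A(t)=\{k:u_k(t)\ne\pm h_k\}$. The derivative of a Lipschitz function vanishes almost everywhere on each level set. Hence, for almost every $t$, $\dot u(t)$ exists and is supported on $A$.

For $k\in A$, the optimality condition near such a $t$ is
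$$Z_k'D_w(y_t-Z_Ju)=\ell\omega_k\big[(1-t)\operatorname{sgn}(u_k+h_k)+t\operatorname{sgn}(u_k-h_k)\big],$$
and both signs are locally constant. Since $\omega_k=1$ whenever $h_k\neq0$, differentiation gives
$$Z_A'D_w(\tilde y-y-Z_A\dot u_A)=-2\ell\xi,\qquad \xi_k=\operatorname{sgn}(h_k)\,\mathbb 1\{|u_k|<|h_k|\}.$$
Now $Z_j=v^{A,w}+Z_Ab^{A,w}$ and $(v^{A,w})'D_wZ_A=0$. Therefore
$$-\dot\psi(t)=2\ell\,\xi'b^{A,w}+(v^{A,w})'D_w(y-\tilde y).$$
The vector $\xi$ vanishes outside $S$, so $\xi'b^{A,w}\le\kappa_A^w$. Integrate over $t$. □

**Theorem 2.1. *(Worst-Case Level)*** *Assume (1) and (2), let $0<\alpha<1/2$, and suppose that*
$$H_n(p+q\ell^2)\log^3n\to0. \tag{5}$$

*(a) If $\kappa_n\le1$ for all $n$, then*
$$L_n(\alpha)=\Phi(-z_\alpha-\delta_n)+o(1).$$
*In particular, $\limsup L_n(\alpha)\le\alpha$.*

*(b) Whatever the value of $\kappa_n$, we have $L_n(\alpha)\ge\Phi(-z_\alpha-\delta_n)-o(1)$, even if the supremum is restricted to $\beta_{0,j}=0$. Consequently, when $\liminf\kappa_n>1$,*
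$$\liminf L_n(\alpha)>\alpha\ \text{ if }\liminf\frac{\lambda_n}{\sqrt n}>0,\qquad L_n(\alpha)\to1\ \text{ if }\frac{\lambda_n}{\sqrt n}\to\infty.$$

**Theorem 2.2. *(Nearly Linear Dimension)*** *Assume (1) and (2) with Gaussian errors. If $\kappa_n\le1$ for all $n$ and*
$$H_n(\log^2n+q\ell^2)\log^3n\to0, \tag{6}$$
*then $\limsup L_n(\alpha)\le\alpha$ for every $0<\alpha<1/2$.*

**Theorem 2.3. *(Confident False Signs)*** *Let $0<\alpha<1/2$, $\lambda_n=2\sigma\sqrt n$ and $\omega\equiv1$. The designs below have centered columns and $C_{kk}=1$, and they satisfy (2) and $H_n=O(p/n)$. In both parts $\beta_{0,j}=0$.*

*(a) Let $\theta,\eta\in(0,1)$. There are designs with fixed $p$, all correlations at most $\theta$ in absolute value, and a single relevant predictor, orthogonal to predictor $j$, such that*
$$\liminf P(\Pi_n\ge1-\alpha)\ge1-\eta.$$
*These designs satisfy the strong irrepresentable condition with margin $1-\theta$.*

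*(b) Suppose that $\mathbb E\epsilon_1^3\ne0$, $p/\sqrt n\to\infty$ and $p/n\to0$. There are designs such that $P(\Pi_n\ge1-\alpha)\to1$ when $\beta_0=0$, although $S=\emptyset$ gives $\kappa_n=0$.*

**Corollary 2.3.1.** *Each of the following implies $\kappa_n\le1$, and hence validity under (5), or under (6) with Gaussian errors.*

1. *The predictors in $S$ are orthogonal to all other predictors. This includes $S=\emptyset$ with any design.*
2. *$C^{-1}$ is diagonally dominant. This includes constant nonnegative correlation and power-decay correlation $C_{kl}=\rho^{|k-l|}$.*
3. *The condition number $\varrho$ of $C$ satisfies $\sqrt q(\varrho-1)\le2\sqrt\varrho$.*

**Discussion on Theorem 2.1:** For fixed $p$ and $q\geq1$ with bounded covariates, (5) reads $\lambda_n=o(n/\log^{3/2}n)$. One statement therefore covers the normal regime, the selection regime and the regime between them.

The theorem also controls exaggeration. With asymptotic probability at least $1-\alpha$, the lower $\alpha$-quantile of the draws is at most $\max(\beta_{0,j},0)$ under the conditions of part (a). Replacing $Y$ by $-Y$ gives the same statements for negative signs.

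Only coefficients in $S$ count towards $\kappa_A$. The penalties on irrelevant predictors are symmetric and cancel under reflection, although those predictors still alter $b^A$. Necessity in part (b) refers to the whole class $\mathcal M$. We do not claim that the condition is necessary for one fixed choice of units.

**Discussion on Theorems 2.2 and 2.3:** Suppose that $H_n=O(p/n)$ and $q\ell^2=O(1)$. Then Theorem 2.1 requires $p^2\log^3n=o(n)$, and Theorem 2.3(b) shows that this is optimal up to logarithms. For Gaussian errors, $p\log^5n=o(n)$ suffices. That proof uses no normal approximation to the $p$-dimensional score. It imitates a small shift of the data by rescaling the exponential weights. We leave open the case of other symmetric errors in this range, as well as $p>n$ and data-dependent penalties.

Several ingredients are classical. Differentiating the optimality conditions along a path follows Efron et al. (2004). Symmetry of the noise was used by Wainwright (2009) to show that sign recovery needs irrepresentability. Diagonal dominance appears in work on monotone Lasso paths (Duan et al., 2012). The use of $\Phi^{-1}$ of a Gaussian smoothing goes back at least to Bakry and Ledoux (1996), and the change of measure in Theorem 2.2 is Le Cam's local likelihood argument.

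## 3 Appendix

Let $U$ be an $n\times p$ matrix whose orthonormal columns span the column space of $X$, and let $a_i'$ be its rows. Then
$$\sum_ia_ia_i'=I,\qquad \max_i\|a_i\|^2=H_n,\qquad \sum_i\|a_i\|^4\le pH_n.$$
Write $D=D_W$, $\Delta_w=\|U'(D_w-I)U\|$ and $e=v^J/\tau_J$. The unit vector $e$ is orthogonal to the columns of $Z_J$, and $Z_j'e=\tau_J$. Define
$$f_n(y)=P_W(\chi^W(y)>\ell).$$

Let $\nu$ be the standard Gaussian measure, in whichever dimension is needed. We use two facts about Borel sets.

- **(G1)** If $\nu(F)=\Phi(a)$, then $\Phi(a-\|v\|)\le\nu(F+v)\le\Phi(a+\|v\|)$. This follows from the Neyman–Pearson lemma.
- **(G2)** If $F_1,F_2$ are disjoint and at distance at least $r\ge0$, and $\nu(F_1)\ge\Phi(a)$, then $\nu(F_2)\le\Phi(-a-r)$. This is the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978). In particular, if $B$ and $-B$ are at distance at least $2r>0$, then $\nu(B)\le\Phi(-r)$.

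**Lemma 3.1.** *The following hold on $\mathcal M$.*

*(a) $\Pi_n\le f_n(\epsilon)$, with equality if $\beta_{0,j}\ge0$.*

*(b) If $\tilde y=m^w(y)+D_{\tilde w}^{-1}D_w(y-m^w(y))$, then $\chi^{\tilde w}(\tilde y)=\chi^w(y)$.*

*(c) If $\Delta_w\le1/2$, then for all $y$, $\tilde y$ and $A$,*
$$\|m^w(y)\|\le4\big(\|U'D_wy\|+\ell\sqrt{qK}\big),\qquad \|m^w(y)-m^w(\tilde y)\|\le4\|U'D_w(y-\tilde y)\|,$$
$$\kappa_A^w\le\kappa_A+2K\sqrt q\,\Delta_w,\qquad \|v^{A,w}\|\le2\sqrt K.$$

*(d) $|\chi(y)-\chi(\tilde y)|\le5\sqrt K\|U'(y-\tilde y)\|$, and $\chi(y+te)=\chi(y)+t\tau_J$ for real $t$.*

*Proof.* (a) Let $G(t)$ be the minimum of (4) with $w=W$ and $y=\epsilon-tZ_j$. It is convex and differentiable, with $G'(0)=-\chi^W(\epsilon)$. The quantity $\sqrt n(\widehat\beta^w_{n,j}-\beta_{0,j})$ is the unique minimizer of $G(t)+\ell|h_j+t|$. It exceeds $t_0=\max(0,-h_j)$ if and only if $G'(t_0)+\ell<0$. Finally, $G'(t_0)\ge G'(0)$, with equality when $h_j\ge0$.

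(b) The same $\hat u$ gives the same weighted residual in both problems. It therefore satisfies the optimality conditions of both, and the scores agree.

(c) Regard (4) as a function of $m=Z_Ju$. It is $\frac12$-strongly convex, and $\|u\|\le\sqrt K\|m\|$. It differs from
$$\tfrac12m'D_wm+\ell\sum_{k:h_k=0}\omega_k|u_k|,$$
which is minimized at 0, by a function with Lipschitz constant $\|U'D_wy\|+\ell\sqrt{qK}$. The stability bound gives the first inequality. Comparing the objectives for $y$ and $\tilde y$ gives the second.

Next let $x=Z_A(b^{A,w}-b^A)$. The normal equations give $x'D_wx=x'(D_w-I)v^A$, so $\|x\|\le2\sqrt K\Delta_w$. Hence $\|b^{A,w}-b^A\|\le2K\Delta_w$, and the last two inequalities follow.

(d) Use (c) with unit weights, together with $\|Z_j\|\le\sqrt K$ and $m(y+te)=m(y)$. □

**Lemma 3.2.** *Let $\zeta_i=W_i-1$, or let $\zeta_i=\epsilon_i^2-1$ with Gaussian errors. Then*
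$$\mathbb E\Big\|\sum_i\zeta_ia_ia_i'\Big\|=O\big(H_n^{1/2}\log^{3/2}n\big).$$

*Proof.* For symmetric $p\times p$ matrices $M_i$ and independent random signs $s_i$,
$$\mathbb E\Big\|\sum s_iM_i\Big\|\le\sqrt{2\log(2p)}\,\Big\|\sum M_i^2\Big\|^{1/2}$$
(Tropp, 2015, Theorem 4.1.1). Symmetrize and apply this conditionally with $M_i=\zeta_ia_ia_i'$. We have $\|\sum M_i^2\|\le H_n\max_i\zeta_i^2$ and $\mathbb E\max_i|\zeta_i|=O(\log n)$. □

The Gaussian counterpart of $f_n$ is
$$\pi(g)=\nu(\mathcal E-g),\qquad \mathcal E=\{g\in\mathbb R^p:\chi(Ug)>\ell\}.$$

**Lemma 3.3.** *For each $n$ and $0<\alpha<1/2$,*
$$\sup_{\mathcal M}\nu(\pi\ge1-\alpha)\ge\Phi(-z_\alpha-\delta_n),$$
*with equality if $\kappa_n\le1$. The supremum does not change if it is restricted to $\beta_{0,j}=0$.*

*Proof.* The last claim holds because $\chi$ does not involve $\beta_{0,j}$.

Suppose that $\kappa_n\le1$, so that $\delta_n\ge0$. If $g\in\mathcal E$ and $-\tilde g\in\mathcal E$, then Lemma 2.1 yields a set $A$ with
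$$2\ell<2\ell\kappa_A+\tau_A\|g-\tilde g\|.$$
Hence $\mathcal E$ and $-\mathcal E$ are disjoint and at distance at least $2\delta_n$.

Let $B=\{\pi\ge1-\alpha\}$, and take $g\in B$ and $-\tilde g\in B$. By (G2),
$$\nu(-\mathcal E-g)\le\Phi(-z_\alpha-2\delta_n),\qquad\text{whereas}\qquad\nu(-\mathcal E-\tilde g)=\pi(-\tilde g)\ge\Phi(z_\alpha).$$
By (G1), $\|g-\tilde g\|\ge2(z_\alpha+\delta_n)$. A second application of (G2) gives $\nu(B)\le\Phi(-z_\alpha-\delta_n)$.

For the lower bound, let $A$ attain the minimum defining $\delta_n$. Choose signs $s_k$ with $s_kb_k^A=|b_k^A|$. For large $N$, set

- $h_k=Ns_k$ and $\omega_k=1$ on $A\cap S$;
- $h_k=0$ and $\omega_k=1/N$ on $A\setminus S$;
- $h_k=0$ and $\omega_k=N$ on $J\setminus A$.

Fix $y$. By Lemma 3.1(c), $\hat u$ stays bounded as $N\to\infty$. The optimality conditions then force $\hat u_k=0$ outside $A$ for large $N$. They also force $Z_k'(y-m(y))$ to tend to $\ell s_k$ on $A\cap S$, and to 0 on $A\setminus S$. Writing $Z_j=v^A+Z_Ab^A$, we obtain
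$$\chi(y)\to(v^A)'y+\ell\kappa_A.$$
By dominated convergence,
$$\pi(g)\to\Phi\big((v^A)'Ug/\tau_A-\delta_n\big).$$
Under $\nu$, the variable $(v^A)'Ug/\tau_A$ is standard normal. Thus $\nu(\pi\ge1-\alpha)\to\Phi(-z_\alpha-\delta_n)$. □

**Lemma 3.4.** *Assume (5). For every smooth $\varphi:[0,1]\to\mathbb R$,*
$$\sup_{\mathcal M}\Big|\mathbb E\varphi(f_n(\epsilon))-\int\varphi(\pi)\,d\nu\Big|\to0.$$

*Proof.* We first replace the weights by Gaussian noise, and then the errors.

*Step 1.* By Lemma 3.1(b) with $\tilde w\equiv1$, and by Lemma 3.1(d),
$$\chi^W(\epsilon)=\chi\big(U(g_n+g_n^*+R_n)\big),$$
where
$$g_n=U'\epsilon,\qquad g_n^*=U'(D-I)\epsilon,\qquad R_n=-U'(D-I)m^W(\epsilon).$$
When $\Delta_W\le1/2$, Lemma 3.1(c) gives
$$\|R_n\|\le4\Delta_W\big(\|U'D\epsilon\|+\ell\sqrt{qK}\big).$$
This bound is free of $(\beta_0,\omega)$. It is $o_P(1)$ by Lemma 3.2, (5) and the identity $\mathbb E\|U'D\epsilon\|^2=2p$.

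A Stein kernel for a centered random vector $V$ is a matrix function $T$ with $\mathbb E[V\phi(V)]=\mathbb E[T(V)\nabla\phi(V)]$ for smooth test functions $\phi$. The squared 2-Wasserstein distance between the law of $V$ and $\nu$ is at most $\mathbb E\|T(V)-I\|_F^2$ (Ledoux, Nourdin and Peccati, 2015, Proposition 3.1).

Exponential weights satisfy $\mathbb E[(W_i-1)G(W_i)]=\mathbb E[W_iG'(W_i)]$. So, given $\epsilon$, the conditional expectation of $\sum_iW_i\epsilon_i^2a_ia_i'$ given $g_n^*$ is a Stein kernel for $g_n^*$. The conditional Wasserstein distance $d_n$ therefore satisfies
$$\mathbb Ed_n^2\le\sum_i\operatorname{Var}(W_i\epsilon_i^2)\|a_i\|^4\le2pH_n\,\mathbb E\epsilon_1^4\to0.$$

Fix $\eta>0$. Outside a set of data of probability $o(1)$, we can thus couple $g_n^*+R_n$ with a standard Gaussian vector so that they are within $\eta$ with conditional probability at least $1-\eta$. By Lemma 3.1(d) and $\tau_J\ge K^{-1/2}$,
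$$\pi(g_n-5K\eta\,U'e)-\eta\le f_n(\epsilon)\le\pi(g_n+5K\eta\,U'e)+\eta.$$
By (G1), $\pi$ is 1-Lipschitz. Hence $f_n(\epsilon)-\pi(g_n)\to0$ in probability, uniformly on $\mathcal M$.

*Step 2.* The entries of $\nabla^k\pi(g)$ are Hermite coefficients of the indicator of $\mathcal E-g$. Bessel's inequality gives $\|\nabla^k\pi(g)\|_F^2\le k!$. By the chain rule, the first four derivatives of $F=\varphi(\pi)$ have Frobenius norms bounded by a constant depending only on $\varphi$.

Let $V_s=\sqrt s\,g_n+\sqrt{1-s}\,g$, with $g\sim\nu$ independent of $\epsilon$, and let $\partial_i=a_i'\nabla$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb EF(V_s)=\frac1{2\sqrt s}\sum_i\mathbb E[\epsilon_i\partial_iF(V_s)]-\frac12\sum_i\mathbb E\partial_i^2F(V_s).$$
With $\mu_3=\mathbb E\epsilon_1^3$, Taylor expansion at 0 shows that
$$\mathbb E[\epsilon_iG(\epsilon_i)]=\mathbb EG'(\epsilon_i)+\frac{\mu_3}2\mathbb EG''(\epsilon_i)+O(\|G'''\|_\infty).$$
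Apply this to each term of the first sum. The second-order terms cancel, leaving
$$\frac d{ds}\mathbb EF(V_s)=\frac{\mu_3\sqrt s}4\,\mathbb E\Big\langle\nabla^3F(V_s),\sum_ia_i^{\otimes3}\Big\rangle+O(pH_n).$$
Finally,
$$\Big\|\sum_ia_i^{\otimes3}\Big\|_F^2=\sum_{i,k}(a_i'a_k)^3\le H_n\sum_{i,k}(a_i'a_k)^2=pH_n\to0.$$
Integrating over $s$ and using Step 1 completes the proof. □

Theorem 2.1 now follows.

*Proof of Theorem 2.1.* Fix a small $\eta>0$. Apply Lemma 3.4 to smooth functions above and below the indicator of $[1-\alpha,1]$. Uniformly on $\mathcal M$,
$$\nu(\pi\ge1-\alpha+\eta)-o(1)\le P(f_n(\epsilon)\ge1-\alpha)\le\nu(\pi\ge1-\alpha-\eta)+o(1).$$
Take suprema, apply Lemmas 3.1(a) and 3.3, and let $\eta\downarrow0$. This proves (a) and the bound in (b). The remaining claims follow from $\delta_n\le-\ell(\kappa_n-1)/\sqrt K$ when $\kappa_n>1$. □

For Theorem 2.2, put $M_n=H_n^{1/2}(\log n+\ell\sqrt q)$. Condition (6) says that $M_n\log^{3/2}n\to0$. Let
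$$\mathcal W=\{w:\Delta_w\le1/2,\ \max_iw_i\le2\log n\}.$$
By Lemma 3.2 and a union bound, $P(W\in\mathcal W)\to1$.

**Lemma 3.5.** *Assume Gaussian errors and (6). There is a constant $c$ such that*
$$\sup_{\mathcal M}P\big(\|m^W(\epsilon)\|_\infty>cM_n\big)\to0.$$

*Proof.* Fix $w\in\mathcal W$. Let $m_0(y)$ be the fit obtained from (4) by setting $h=0$ and keeping $\omega$. It is an odd function of $y$, so $\mathbb Em_0(\epsilon)=0$. The stability bound gives
$$\|m^w(y)-m_0(y)\|\le8\ell\sqrt{qK}.$$
By Lemma 3.1(c), $m_0$ is Lipschitz with constant $4\|U'D_w\|\le4\sqrt{3\log n}$.

Every $x$ in the column space of $X$ satisfies $\|x\|_\infty\le H_n^{1/2}\|x\|$. So each coordinate of $m_0$ is Lipschitz with constant $4\sqrt{3H_n\log n}$. Gaussian concentration and a union bound give
$$P\big(\|m_0(\epsilon)\|_\infty>14H_n^{1/2}\log n\big)\le2/n.$$
Combining these bounds proves the lemma. □

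*Proof of Theorem 2.2.* Fix any sequence of pairs in $\mathcal M$. By Lemmas 3.2 and 3.5 and Markov's inequality, there are numbers $\eta_n\to0$ such that the set $\mathcal G_n$ of vectors $y$ satisfying
$$\|y\|_\infty\le2\sqrt{\log n},\qquad \Big\|\sum_i(y_i^2-1)a_ia_i'\Big\|\le\eta_n,\qquad P_W\big(\|m^W(y)\|_\infty>cM_n\big)\le\eta_n \tag{7}$$
has $\nu(\mathcal G_n)\to1$. Let $B_n=\mathcal G_n\cap\{f_n\ge1-\alpha\}$. By (G2) in $\mathbb R^n$ and Lemma 3.1(a), it suffices to prove that
$$\liminf\operatorname{dist}(B_n,-B_n)\ge2z_\alpha.$$

Suppose not. Then, along a subsequence, there are $y\in B_n$ and $-\tilde y\in B_n$ such that $d=\tilde y-y$ satisfies $\|d\|\le2z_\alpha-2\eta$, for a fixed $\eta>0$. Set
$$t=UU'd-\eta e,\qquad \vartheta=y\circ t,\qquad \widetilde W_i=(1+\vartheta_i)W_i.$$
Passing to a further subsequence, $\|t\|\to s<2z_\alpha$. Since $t$ lies in the column space of $X$, (6) and (7) give $\|\vartheta\|_\infty\to0$ and $\|\vartheta\|\to s$. From now on, all probabilities refer to $W$.

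*Step 1: change of weights.* The likelihood ratio $\Lambda$ of the law of $\widetilde W$ to that of $W$ satisfies
$$\log\Lambda(W)=\sum_i\Big[\frac{\vartheta_iW_i}{1+\vartheta_i}-\log(1+\vartheta_i)\Big].$$
By Lindeberg's theorem, this converges in law to $N(-s^2/2,s^2)$. Let
$$F=\{w:\chi^w(y)>\ell,\ \|m^w(y)\|_\infty\le cM_n\},$$
so that $P(W\notin F)\le\alpha+\eta_n$. With $c_0=\exp(sz_\alpha-s^2/2)$,
$$P(\widetilde W\in F)\ge\mathbb E\min(\Lambda(W),c_0)-c_0(\alpha+\eta_n)\to\Phi(z_\alpha-s)>\alpha.$$
Also $P(\chi^W(-\tilde y)>\ell)\ge1-\alpha$. Hence the event
$$\Omega_n=\{\widetilde W\in F,\ \chi^W(-\tilde y)>\ell,\ W\in\mathcal W\}$$
has probability bounded away from zero.

*Step 2: reflection.* Put $m=m^{\widetilde W}(y)$. By Lemma 3.1(b),
$$\chi^{\widetilde W}(y)=\chi^W\big(y+\vartheta\circ(y-m)\big).$$
On $\Omega_n$, Lemma 2.1 therefore gives
$$2\ell<\max_A\Big\{2\ell\kappa_A^W+(v^{A,W})'D\big(\vartheta\circ(y-m)-d\big)\Big\}. \tag{8}$$

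Let $x=\vartheta\circ y-d$. This vector is non-random, with $\|x\|=O(\log n)$, and
$$U'D\big(\vartheta\circ(y-m)-d\big)=U'x+U'(D-I)x-U'D(\vartheta\circ m).$$
We bound the three terms in turn.

- By (7), $U'x=U't-U'd+o(1)=-\eta U'e+o(1)$ in norm.
- The second term has mean squared norm at most $H_n\|x\|^2\to0$.
- On $\Omega_n$, the third has norm at most $2\log n\cdot\|\vartheta\|\cdot cM_n\to0$.

Each $v^{A,W}$ lies in the column space of $X$ and satisfies $(v^{A,W})'e=\tau_J\ge K^{-1/2}$. By Lemma 3.1(c) and $\kappa_n\le1$, the right side of (8) is at most
$$2\ell+4K\ell\sqrt q\,\Delta_W-\eta K^{-1/2}+o_P(1)$$
on $\Omega_n$. Lemma 3.2 and (6) give $\ell\sqrt q\,\Delta_W=o_P(1)$. Thus (8) forces $P(\Omega_n)\to0$, contradicting Step 1. □

*Proof of Theorem 2.3.* Here $\ell=1$ and $\Pi_n=f_n(\epsilon)$. Since $P(\Pi_n<1-\alpha)\le\mathbb E(1-\Pi_n)/\alpha$, it is enough to show that $\mathbb E\Pi_n$ is close to 1. We build each design from centered orthonormal vectors $U_1,\dots,U_p$, and take $j=p$.

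(a) Let $p=N+2$ with $N\ge\theta^{-2}$, and let $U_k$ have entries $\sqrt{2/n}\cos\{k(i-\frac12)180^\circ/n\}$. With $\bar\theta=\sqrt{1-\theta^2}$, set
$$Z_1=U_1,\qquad Z_k=\theta U_1+\bar\theta U_k\quad(2\le k\le N+1),\qquad Z_p=\frac1{\sqrt2}\Big(U_p-\frac1{\sqrt N}\sum_{k=2}^{N+1}U_k\Big).$$
Take $\beta_0=(1,0,\dots,0)'$. The stated design properties are immediate, and (5) holds for fixed $N$.

Fix $g$. As $n\to\infty$, $h_1\to\infty$ while $\hat u$ stays bounded. So eventually the residual $r=Ug-m(Ug)$ satisfies $U_1'r=1$. The other optimality conditions then give $U_k'r=T(g_k)$ for $2\le k\le N+1$, where $T$ is the projection onto
$$[-(1+\theta)/\bar\theta,\ (1-\theta)/\bar\theta].$$
Consequently, for large $n$,
$$\chi(Ug)=\frac1{\sqrt2}\Big(g_p-\frac1{\sqrt N}\sum_{k=2}^{N+1}T(g_k)\Big).$$
By Lemma 3.4 and dominated convergence, $\mathbb E\Pi_n$ converges to the probability that this expression exceeds 1 when $g\sim N(0,2I)$.

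We have $T(x)+T(-x)\le0$, with strict inequality for large $|x|$. The mean of the expression is therefore a positive multiple of $\sqrt N$, while its variance is at most 2. Choose $N$ large and apply Chebyshev's inequality.

(b) Let $N=p-1$ and $n_0=\lfloor n/(3p)\rfloor$. Choose $p$ disjoint blocks of $3n_0$ rows. Let $U_k$ vanish outside block $k$, and repeat the pattern $(2,-1,-1)/\sqrt{6n_0}$ within it. With $s=-\operatorname{sgn}(\mu_3)$, set
$$Z_k=U_k\quad(k\le N),\qquad Z_p=\frac1{\sqrt2}\Big(U_p+\frac s{\sqrt N}\sum_{k\le N}U_k\Big).$$
Then $\gamma_{\min}(C)=1-2^{-1/2}$ and $H_n=2/(3n_0)$.

Problem (4) separates over the blocks. With $G_k=U_k'D\epsilon$ and $T$ now the projection onto $[-1,1]$, we have exactly
$$\chi^W(\epsilon)=\frac1{\sqrt2}\Big(G_p+\frac s{\sqrt N}\sum_{k\le N}T(G_k)\Big).$$
The $G_k$ are iid. Each is a normalized sum of $n_0$ iid non-lattice variables with mean 0, variance 2 and third moment $\sqrt6\mu_3$. The one-term Edgeworth expansion (Feller, 1971, Section XVI.4, Theorem 1) gives, uniformly in $t$,
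$$P(G_1\le t)=\Phi(t/\sqrt2)+\frac{c_1\mu_3}{\sqrt{n_0}}\Big(1-\frac{t^2}2\Big)e^{-t^2/4}+o(n_0^{-1/2}),$$
for an absolute constant $c_1>0$. Hence, for an absolute constant $c_2>0$,
$$\mathbb ET(G_1)=1-\int_{-1}^1P(G_1\le t)\,dt=-\frac{c_2\mu_3+o(1)}{\sqrt{n_0}}.$$
Thus $\mathbb E\chi^W(\epsilon)$ is positive and of order $\sqrt{N/n_0}\asymp p/\sqrt n\to\infty$, while the variance is at most 2. Chebyshev's inequality gives $\mathbb E\Pi_n\to1$. □

*Proof of Corollary 2.3.1.* In case 1, $b_k^A=0$ for every $k\in A\cap S$.

For the other cases, let $M$ be the principal submatrix of $C$ indexed by $\{j\}\cup A$, and let $x=(1,-(b^A)')'$. Then $Mx=(\tau_A^2,0,\dots,0)'$, so $x$ is proportional to the first column of $M^{-1}$.

In case 2, $M^{-1}$ is a Schur complement of $C^{-1}$, and so is diagonally dominant (Carlson and Markham, 1979). Therefore $\|b^A\|_1\le1$. The two examples follow from the explicit inverses of their correlation matrices.

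In case 3, Kantorovich's inequality gives
$$\frac1{\sqrt{1+\|b^A\|^2}}=\frac{x'Mx}{\|x\|\,\|Mx\|}\ge\frac{2\sqrt\varrho}{1+\varrho}.$$
Hence $\kappa_A\le\sqrt q\,\|b^A\|\le\sqrt q(\varrho-1)/(2\sqrt\varrho)\le1$. □

## References

Bach, F. (2009), "Model-consistent sparse estimation through the bootstrap," arXiv:0901.3202.

Bakry, D. and Ledoux, M. (1996), "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Inventiones Mathematicae*, 123, 259–281.

Borell, C. (1975), "The Brunn–Minkowski inequality in Gauss space," *Inventiones Mathematicae*, 30, 207–216.

Camponovo, L. (2015), "On the validity of the pairs bootstrap for lasso estimators," *Biometrika*, 102, 981–987.

Carlson, D. and Markham, T. L. (1979), "Schur complements of diagonally dominant matrices," *Czechoslovak Mathematical Journal*, 29, 246–251.

Chatterjee, A. and Lahiri, S. N. (2010), "Asymptotic properties of the residual bootstrap for Lasso estimators," *Proceedings of the American Mathematical Society*, 138, 4497–4509.

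Das, D. and Lahiri, S. N. (2019), "Distributional consistency of the lasso by perturbation bootstrap," *Biometrika*, 106, 957–964.

Duan, J., Soussen, C., Brie, D., Idier, J., and Wang, Y.-P. (2012), "On LARS/homotopy equivalence conditions for over-determined LASSO," *IEEE Signal Processing Letters*, 19, 894–897.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004), "Least angle regression," *The Annals of Statistics*, 32, 407–499.

Efron, B. and Tibshirani, R. (1998), "The problem of regions," *The Annals of Statistics*, 26, 1687–1718.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley.

Knight, K. and Fu, W. (2000), "Asymptotics for lasso-type estimators," *The Annals of Statistics*, 28, 1356–1378.

Ledoux, M., Nourdin, I., and Peccati, G. (2015), "Stein's method, logarithmic Sobolev and transport inequalities," *Geometric and Functional Analysis*, 25, 256–306.

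Meinshausen, N. and Bühlmann, P. (2010), "Stability selection," *Journal of the Royal Statistical Society, Series B*, 72, 417–473.

Ng, T. L. and Newton, M. A. (2018), "Weighted Lasso Bootstrap," manuscript.

Ng, T. L. and Newton, M. A. (2022), "Random weighting in LASSO regression," *Electronic Journal of Statistics*, 16, 3430–3481.

Pal, S. and Ghosal, S. (2024), "Coverage of credible sets for regression under variable selection," arXiv:2406.13938.

Shah, R. D. and Samworth, R. J. (2013), "Variable selection with error control: another look at stability selection," *Journal of the Royal Statistical Society, Series B*, 75, 55–80.

Sudakov, V. N. and Tsirelson, B. S. (1978), "Extremal properties of half-spaces for spherically invariant measures," *Journal of Soviet Mathematics*, 9, 9–18.

Tropp, J. A. (2015), "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, 8, 1–230.

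Wainwright, M. J. (2009), "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Transactions on Information Theory*, 55, 2183–2202.

Zhao, P. and Yu, B. (2006), "On model selection consistency of Lasso," *Journal of Machine Learning Research*, 7, 2541–2563.
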